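# The Width a Safe Lifelong Learner Needs: Tight Regret and a Threshold at $2k-1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe lifelong policy search builds the policies of $T$ constrained tasks from a shared basis with $k$ columns in $\mathbb R^d$. Its known regret bound after $R$ rounds is $O(\sqrt R)$. We determine how far this can be improved for Gaussian policies when the learner may keep $m\ge k$ columns. With no spare column, regret $\Omega(\sqrt R)$ is unavoidable. For $k<m\le 2k-2$, the minimax regret over convex safe sets is
$$\Theta\Big(\frac{T}{m-k}\,k(d+T)\log R\Big),$$
which is no better than learning every task separately. At exactly $m=2k-1$, the coefficient of $\log R$ collapses to $\Theta(k(d+T))$, and no further width lowers its order. We also show that a narrow basis prevents transfer when each task has only $d$ linear constraints, and even when it has none.

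## 1. Introduction

Lifelong learners commonly transfer knowledge by writing each task's parameters as $\alpha_t=Ls_t$, where the basis $L\in\mathbb R^{d\times k}$ is shared (Kumar & Daumé, 2012; Ruvolo & Eaton, 2013). The aim is to pay for $k(d+T)$ parameters instead of $dT$. Such savings are well understood when the data follow a low-rank model (Rohde & Tsybakov, 2011).

Bou Ammar, Tutunov & Eaton (2015) brought this model to adversarial policy search with safety constraints on every task, and gave an $O(\sqrt R)$ regret bound for linearized losses. Before linearization, however, their loss for Gaussian policies is a squared loss. Safe learners that share nothing therefore already achieve total regret $O(dT\log R)$ (Hazan et al., 2007). The natural target for a learner that shares is $O(k(d+T)\log R)$.

The obstacle is that factored policies form a nonconvex set. Nonconvexity forces slow rates on learners that stay inside the class (Lee et al., 1998). For finite classes, mixing two members restores fast rates, both in batch learning (Audibert, 2007) and online (Saad & Blanchard, 2022), because curvature supplies a negative variance term (see also van der Hoeven et al., 2022). Here this suggests using $2k$ columns. These results do not say what a narrower basis can do, since it may hold matrices that are not mixtures of two comparators.

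In this paper, we find the order of the coefficient of $\log R$ at every width. Up to width $2k-2$, a spare column is worth no more than a private policy for a constant number of tasks. At width $2k-1$, one column short of what averaging requires, the learner can hedge on all tasks at once. Our main tool is a rigidity lemma: $O(k)$ extra tasks force every safe basis of width at most $2k-2$ to reproduce a single comparator on almost all tasks. The bounds at widths $k$ and $2k$ follow known ideas. To our knowledge, the results between them are new.

## 2. Background

### 2.1 Gaussian Policy Search

A Gaussian policy with parameter $\alpha$ draws its action around $\langle\Phi,\alpha\rangle$, where $\Phi$ is the feature vector of the state. The loss of Bou Ammar et al. (2015) is the negative log-likelihood of a batch of trajectories. With a common horizon and variance, it equals
$$l(\alpha)=\operatorname{avg}_{(\Phi,u)}\,(u-\langle\Phi,\alpha\rangle)^2$$
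up to scale and an additive constant. We normalize so that $\|\Phi\|,\|\alpha\|,|u|\le1$. Then $l$ is $4$-Lipschitz with values in $[0,4]$. Writing $D(\alpha,\alpha')=\operatorname{avg}\langle\Phi,\alpha-\alpha'\rangle^2$, we have
$$l(\lambda\alpha+(1-\lambda)\alpha')=\lambda l(\alpha)+(1-\lambda)l(\alpha')-\lambda(1-\lambda)D(\alpha,\alpha'),\tag{1}$$
$$(l(\alpha)-l(\alpha'))^2\le16D(\alpha,\alpha').\tag{2}$$

### 2.2 Tools for Regret Analysis

The *mix loss* of a random loss $X$ at rate $\eta$ is $\operatorname{mix}_\eta X=-\eta^{-1}\log\mathbb Ee^{-\eta X}$. Under exponential weights on $n$ experts, the mix losses telescope, and their sum exceeds the loss of any expert by at most $\eta^{-1}\log n$. For $X\in[0,4]$ and $\eta\le1/4$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ and Jensen's inequality give
$$\mathbb EX-\eta\operatorname{Var}X\le\operatorname{mix}_\eta X\le\mathbb EX.\tag{3}$$

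Let $G$ be a sum of independent symmetric variables in $\{0,\pm\frac14\}$, of which $\nu\ge1$ are nonzero in expectation. Then $\mathbb E(4G)^2=\nu$ and $\mathbb E(4G)^4\le4\nu^2$, so Hölder's inequality gives
$$\mathbb E|G|\ge\sqrt\nu/8.\tag{4}$$

## 3. Safe Lifelong Policy Search with a Wider Basis

Task $t$ has a known closed convex safe set $\mathcal C_t$ inside the unit ball of $\mathbb R^d$. We collect all policies as the columns of $W=LS$. The safe decisions of *width* $m$ are
$$\mathcal K_m=\{W\in\mathbb R^{d\times T}:\ \operatorname{rank}W\le m,\ We_t\in\mathcal C_t\text{ for all }t\},$$
and we assume $\mathcal K_k\neq\emptyset$. Bounds on the spectrum of $L^{\mathsf T}L$ do not change this set, since $L$ can be orthonormalized and rescaled.

In round $j$, the learner draws $W_j\in\mathcal K_m$. Without seeing this draw, the adversary picks a task $t_j$ and a batch. These determine a loss $l_j(W)$, evaluated on column $t_j$, which is then revealed. The regret is
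$$\mathbb E\Big[\sum_{j=1}^Rl_j(W_j)-\min_{W\in\mathcal K_k}\sum_{j=1}^Rl_j(W)\Big].$$
Let $\mathfrak R_m$ be its minimax value, maximized over the safe sets. For $m=k$ and linear constraints, this is the game of Bou Ammar et al. (2015) with unlinearized losses. They derive a norm bound from their constraints, whereas we impose one directly.

Only the basis must be fixed before the task arrives. A rule that picks $s_t$ after seeing $t$ amounts to picking all of $S$ in advance.

## 4. Online Learning Method

### 4.1 Blending Two Safe Solutions

A *blend of gain* $\kappa$ of $W,W'\in\mathcal K_k$ is a random $\widehat W\in\mathcal K_m$ such that, for every task and batch,
$$\mathbb E\,l(\widehat W)\le\tfrac12\big(l(W)+l(W')\big)-\kappa D(W,W')+4/R.$$

**Lemma 1.** *Let $2\le k\le T\le R$.*

*(a) If $m\ge2k$, every pair has a blend of gain $1/4$.*

*(b) If $k<m<2k$, every pair has a blend of gain $(m-k)/(4T)$.*

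*(c) If $m=2k-1$, then $\mathcal K_k$ splits into $\exp(O(T\log(T\log R)))$ types such that any two matrices of the same type have a blend of gain $1/12$.*

Part (c) uses task-dependent weights that make the two row spaces intersect. This saves a column but biases the blend, and a second random move cancels the bias.

### 4.2 Aggregating the Blends

We partition $\mathcal K_k$ into cells within which corresponding columns differ by at most $1/R$. To do so, write $W=LS$ with $L$ orthonormal, and locate every column of $L$ and $S$ in a set of diameter $1/(2kR)$. This takes at most $(10kR)^{k(d+T)}$ cells. We choose one expert from each nonempty intersection of a cell with a type.

> **Algorithm 1: Blended Lifelong Policy Search**
>
> **Inputs:** blends of gain $\kappa$ for pairs of the same type, and of gain $\kappa'$ for all pairs.
>
> 1. Within each type $c$, keep exponential weights $P_c$ at rate $\eta=\kappa/16$. Let $M_c$ be their mix loss.
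> 2. Keep exponential weights $Q$ on types, with losses $M_c$ and rate $\eta'=\kappa'/32$. Let $P=\sum_cQ(c)P_c$.
> 3. In each round, toss a fair coin. On heads, draw $c\sim Q$ and blend two independent samples of $P_c$. On tails, blend two independent samples of $P$.

Playing the midpoint of two sampled experts is the idea of Saad & Blanchard (2022).

**Lemma 2.** *With $n$ types and $\kappa,\kappa'\le1/4$, Algorithm 1 has regret at most*
$$\frac{16}{\kappa}\,k(d+T)\log(10kR)+\frac{32}{\kappa'}\log n+8.$$

## 5. Theoretical Guarantees

Throughout, $C$ is a sufficiently large absolute constant, and asymptotic notation hides only absolute constants.

**Theorem 1 (Regret versus Width).** *Let $k\ge2$, $d,T\ge Ck$ and $R\ge(dT)^C$.*

*(a) If $k<m\le2k-2$, then $\displaystyle\mathfrak R_m=\Theta\Big(\frac T{m-k}\,k(d+T)\log R\Big)$.*

*(b) If $m=2k-1$, then $\displaystyle\mathfrak R_m=\Theta\big(k(d+T)\log R\big)+O\Big(\frac{T^2}k\log(T\log R)\Big)$.*

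*(c) If $m\ge2k$, then $\mathfrak R_m=\Theta\big(k(d+T)\log R\big)$.*

For $k\ge3$, the single step from width $2k-2$ to $2k-1$ thus divides the coefficient of $\log R$ by $\Theta(T)$.

**Proof Roadmap:** The upper bounds follow from Lemmas 1 and 2. For the lower bounds, we first tie every narrow safe decision to one comparator on almost all tasks (Sect. 5.1). We then bound the regret of any forecaster that is tied in this way (Sect. 5.2). The lemmas are proved in the appendices. Our adversaries are oblivious, and they fill unused rounds with zero losses.

### 5.1 Bounding the Freedom of a Narrow Basis

For $z\in\mathbb R$, let $E_z=\{(s,zs,z^2s):s\in\mathbb R^k\}\subset\mathbb R^{3k}$.

**Lemma 3.** *For $k\ge2$ there are affine subspaces $\Lambda_1,\dots,\Lambda_{8k+2}$ of $\mathbb R^{3k}$ such that:*

*(i) for $|z|\le1$, each of them contains a point $(s,zs,z^2s)$ with $\|s\|\le1/2$;*

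*(ii) every linear subspace of dimension at most $2k-2$ that meets all of them contains some $E_z$.*

We use $z$ as a serial number for the comparator. Let $d'=d-3k$. Let $T'\ge T/2$ be the largest multiple of $k$ not exceeding $T-8k-2$, and call the first $T'$ tasks *test tasks*.

**Lemma 4.** *Let $0\le r\le k-2$ and $b<T'$. For each $\theta$ in a finite set, let $B_\theta\in\mathbb R^{d'\times k}$ have operator norm at most $1$, and let $s_{\theta,1},\dots,s_{\theta,T'}\in\mathbb R^k$ have norm at most $1/2$. Suppose that no linear subspace of dimension at most $r$ meets more than $b$ of the sets $\mathcal G_t=\operatorname{conv}\{s_{\theta,t}\}_\theta$. Then there are safe sets and matrices $W_\theta\in\mathcal K_k$ such that:*

*(i) test column $t$ of $W_\theta$ begins with $s_{\theta,t}$ and ends with $B_\theta s_{\theta,t}$;*

*(ii) every $W\in\mathcal K_{k+r}$ agrees with some $W_\theta$ on all but $b$ test tasks.*

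### 5.2 Bounding the Regret of a Tied Forecaster

Consider a simpler game with a finite set $\mathcal E\subset\mathbb R^N$. In each round, a uniform index $i\in[N]$ is drawn. The forecaster predicts, and then suffers squared loss against an outcome $u\in[-\frac12,\frac12]$. Comparator $\theta\in\mathcal E$ predicts $\theta_i$.

The forecaster is *$\rho$-tied* if it names some $\theta\in\mathcal E$ before $i$ is drawn and, conditionally on everything so far, predicts $\theta_i$ with probability at least $1-\rho$.

**Lemma 5.** *Let $N\ge200$, $1/N\le\rho\le1$, $0<\delta\le1$ and $H\in\mathbb N$. There are a finite $\mathcal E\subset[-\delta,\delta]^N$ and an adversary that, within $3N\,10^{4H}/(\rho\delta)^2$ rounds, forces regret at least $10^{-11}HN/\rho$ on every $\rho$-tied forecaster.*

### 5.3 Completing the Proof of Theorem 1

**Upper bounds.** For (a) and (c), apply Lemma 2 with a single type and the gains of Lemma 1(b) and 1(a), respectively. For (b), use the types of Lemma 1(c), with $\kappa=1/12$ and $\kappa'=(k-1)/(4T)$.

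**Lower bounds.** For (a), put $r=m-k$ and $\rho=6r/T$. For (b) and (c), put $r=0$ and $\rho=1$. We place the set $\mathcal E$ of Lemma 5 in the larger of the two factors.

*Case $d\ge T$.* Let $N=kd'$ and $\delta=1/(2\sqrt N)$. View $\theta\in\mathcal E$ as a $d'\times k$ matrix and set $B_\theta=2\theta$. Split the test tasks into $k$ equal groups. For $t$ in group $a$, choose $s_{\theta,t}=s_t$ of norm at most $1/2$ and within $1/R$ of $e_a/2$, so that any $k$ of the $s_t$ are independent. Lemma 4 applies with $b=r$.

On index $(i,a)$, the adversary presents a uniform task of group $a$, the feature $e_{3k+i}$ and the action $u$. The prediction of $W_\theta$ is within $1/R$ of $\theta_{ia}$.

*Case $d<T$.* Let $N=kT'$, $\gamma=1/(200k^2T^2)$ and $\delta=\gamma/\sqrt k$. View $\theta$ as a list of vectors $\theta_t\in\mathbb R^k$. Set $B_\theta=0$ and $s_{\theta,t}=g_t+\theta_t$, where the $g_t$ are independent and uniform in $[-\frac1{4\sqrt k},\frac1{4\sqrt k}]^k$.

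Any subspace of dimension at most $r$ is orthogonal to a unit vector $f$ supported on the first $r+1$ coordinates. If it meets $\mathcal G_t$, then $|\langle f,g_t\rangle|\le\gamma$. The nearest point $\tilde f$ in a $\gamma$-net of such unit vectors then satisfies $|\langle\tilde f,g_t\rangle|\le2\gamma$. For fixed $\tilde f$, this has probability at most $8k\gamma$, because $\langle\tilde f,g_t\rangle$ has density at most $2k$. So some subspace meets $2r+2$ of the sets with probability at most
$$(3/\gamma)^{r+1}(8k\gamma T)^{2r+2}=(192k^2T^2\gamma)^{r+1}<1.$$
Fix $g_t$ for which this does not happen. Lemma 4 applies with $b=2r+1$.

On index $(t,a)$, the adversary presents task $t$, the feature $e_a$ and the action $u+g_{ta}$. After subtracting $g_{ta}$, the prediction of $W_\theta$ is $\theta_{ta}$.

*Both cases.* We have $N\ge k(d+T)/4$ and $N\ge T\ge1/\rho$, and the presented task is uniform among the test tasks. In (a), Lemma 4(ii) turns the learner into a $\rho$-tied forecaster, since $b/T'\le\rho$. In (b) and (c), every forecaster is $1$-tied. The errors of size $1/R$ change the regret by at most $8$.

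Finally, $N$, $1/\rho$ and $1/\delta$ are bounded by a fixed polynomial in $dT$. We may therefore take $H=\Omega(\log R)$, and Lemma 5 gives regret $\Omega(\rho^{-1}k(d+T)\log R)$. ∎

## 6. Lower Bounds under Simple Constraints

The safe sets above depend on $R$ and may have many facets. We now show that the loss of transfer also occurs with simple ones. A single-scale version of Lemma 5 suffices.

**Lemma 6.** *Suppose that rounds are i.i.d., and that each is a* probe *with probability $\epsilon$. A probe has a uniform index $a\in[q]$, and its action is an independent uniform element of $\{\pm\frac14\}$. Assume that:*

- *for each $\sigma\in\{\pm1\}^q$, some $W_\sigma\in\mathcal K_k$ predicts $\delta\sigma_a$ on probes of index $a$ and has zero loss on non-probe rounds;*
- *every $W\in\mathcal K_m$ has expected loss at least $\epsilon(\frac1{16}+(1-\rho)\delta^2)$ per round.*

*If $q\le\epsilon n\le q/(8\rho\delta)^2$, then the regret over $n$ rounds is at least $\delta\sqrt{q\epsilon n}/8$.*

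### 6.1 Linear Safety Constraints

**Theorem 2.** *Let $k\ge1$, $d,T\ge Ck$ and $R\ge d$. There are $A_t\in\mathbb R^{d\times d}$ and $b_t\in\mathbb R^d$ such that, with $\mathcal C_t=\{\alpha:A_t\alpha\le b_t,\ \|\alpha\|\le1\}$, every learner of width $k\le m\le2k-1$ can be forced to have regret*
$$\Omega\Big(\min\Big\{\sqrt R,\ \frac{T\min(d,T)}{k(m-k)}\Big\}\Big).$$

At $m=k$ this reads $\Omega(\sqrt R)$. For fixed $k$ and $d=T$, it also shows that the additive term in Theorem 1(b) is necessary up to logarithms.

*Proof.* There are $O(k)$ pairs of unit vectors $(p_i,p_i')$ in $\mathbb R^k$ such that any two nonzero linear forms $f,f'$ satisfy $f(p_i)>0$ and $f'(p'_i)>0$ for some $i$. Indeed, these conditions define sets of measure $1/4$ in a product of two spheres, forming a class of VC dimension $O(k)$. The $\varepsilon$-net theorem (Haussler & Welzl, 1987) provides $O(k)$ points that hit all of them.

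Take $q=\lfloor c_0\min(d,T)/k\rfloor$ blocks of $2k$ coordinates, where $c_0$ is a small absolute constant, and let $\delta=1/(2\sqrt q)$. We use two kinds of task.

- For each block $a$ and each $i$, one task requires block $a$ to lie on the segment from $\delta(p_i,0)$ to $\delta(0,p_i')$.
- Each remaining task $t$ is a test task, and there are at least $T/2$ of these. It requires every block to lie on the segment from $\delta(s_t,0)$ to $\delta(0,s_t)$. Here $s_t$ has first coordinate $\sqrt2$ and norm at most $2$, and any $k$ of the $s_t$ are independent.

Each task needs at most $4kq\le d$ inequalities. For $\sigma\in\{\pm1\}^q$, let block $a$ of $L_\sigma s$ be $(s,0)$ if $\sigma_a=1$, and $(0,s)$ otherwise. This basis gives a matrix $W_\sigma\in\mathcal K_k$.

Every round is a probe, with a uniform test task and the feature $(e_1,-e_1)/\sqrt2$ in block $a$. Thus $W_\sigma$ predicts $\delta\sigma_a$.

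Let $W\in\mathcal K_{k+r}$ with $r=m-k<k$, and fix a block. The forms $(f,f')$ that annihilate this block in all columns make up a space of dimension at least $k-r$. By the tasks of the first kind, each has $f=0$ or $f'=0$. A vector space contained in a union of two subspaces lies in one of them, so by symmetry we may assume that always $f'=0$.

If a test column has block $\delta(\lambda s_t,(1-\lambda)s_t)$ with $\lambda\ne0$, then $s_t$ lies in the common kernel of the forms $f$. This kernel has dimension at most $r$, so it contains at most $r$ of the $s_t$. On all other test tasks, the prediction has absolute value $\delta$.

Apply Lemma 6 with $\epsilon=1$, $\rho=2r/T$ and $n=\min\{R,\lfloor q^2/(16\rho^2)\rfloor\}$, taking $n=R$ if $r=0$. The regret is at least $\sqrt n/16$. ∎

### 6.2 Application to Unconstrained Tasks

The next result needs no exact constraints, and it applies to ordinary low-rank multi-task regression.

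**Theorem 3.** *For each $k\ge2$ there is a constant $C_k$ with the following property. If $T\ge d\ge Ck$, $R\ge T^{C_k}$ and every $\mathcal C_t$ is the unit ball, then every learner of width at most $2k-2$ can be forced to have regret $\Omega(dT/k^2)$.*

For fixed $k$ and polynomial $R$, two more columns reduce the regret to $O(T\log T)$.

*Proof.* Take $q=\lfloor d/(20k)\rfloor$ blocks of $3k$ coordinates, and let $\delta=(3qk)^{-1/2}\ge T^{-1/2}$. We list requirements that the losses will enforce.

- For each block $a$, there are $8k+2$ tasks whose block $a$ should lie in $\delta\Lambda_1,\dots,\delta\Lambda_{8k+2}$, respectively.
- Each remaining task $t$ is a test task, and there are at least $T/2$ of these. Each of its blocks should lie on the line $\{(\delta s_t,xs_t,\delta s_t):x\in\mathbb R\}$, where $s_t=(1,t/T,\dots,(t/T)^{k-1})$.

The basis whose block $a$ maps $s$ to $(s,\sigma_as,s)$ gives a matrix $W_\sigma\in\mathcal K_k$ that meets all requirements. Write the requirements as at most $dT$ equations $\langle\Phi,We_t\rangle=u$, with orthonormal features for each task. Since $W_\sigma$ satisfies them, $|u|\le1$. Let $F(W)$ be the sum of the squared residuals. Within a given block, let $x_t$ denote coordinate $k+1$ of column $t$.

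*Claim.* There is $K=K(k)$ such that, if $W\in\mathcal K_{2k-2}$ and $F(W)\le T^{-K}$, then in each block fewer than $k$ test tasks have $|x_t^2-\delta^2|>\delta^2/T$.

To prove this, restrict $W$ to one block, its $8k+2$ tasks, and $k$ test tasks. Treat this submatrix, the number $\delta\in[0,1]$ and the vectors $s_1,\dots,s_k\in\{1\}\times[0,1]^{k-1}$ as variables. With entries in $[-1,1]$ and rank at most $2k-2$, they range over a compact semialgebraic set that depends only on $k$.

Let $F_0$ be the sum of the squared distances from the columns to their required sets. At $\delta=0$, we read $\delta\Lambda_i$ as the direction space of $\Lambda_i$. Let
$$F_1=\delta\,|\det(s_1,\dots,s_k)|\,\min_i|x_i^2-\delta^2|.$$
Both functions are continuous and semialgebraic.

Suppose that $F_0=0$ and $\delta\det(s_1,\dots,s_k)\ne0$. By Lemma 3, the column space contains some $E_z$. The maps $(y_0,y_1,y_2)\mapsto y_1-zy_0$ and $(y_0,y_1,y_2)\mapsto y_2-z^2y_0$ therefore have rank at most $k-2$ on it. They send the test columns to $(x_i-z\delta)s_i$ and $(1-z^2)\delta s_i$. Hence $z^2=1$, and $x_i=z\delta$ for some $i$.

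So $F_1$ vanishes wherever $F_0$ does. For such functions on a compact semialgebraic set, Łojasiewicz's inequality (Bochnak et al., 1998, Cor. 2.6.7) gives $F_1^{K_1}\le K_2F_0$, with constants that here depend only on $k$. By the Vandermonde formula, $k$ violating tasks would give $F_1\ge T^{-k^2-3}$. Since $F\ge F_0$, the claim follows.

Now let $\epsilon=T^{-K-3}$. A probe reads $x_t$ in block $a$ of a uniform test task. Every other round presents a uniformly chosen equation. If $F(W)>T^{-K}$, the expected loss is at least $T^{-K-2}/2\ge\epsilon$. Otherwise the claim applies. In both cases, the hypothesis of Lemma 6 holds with $\rho=2k/T$. Taking $n=\lfloor q/(\epsilon(8\rho\delta)^2)\rfloor\le T^{K+7}$ gives regret $\Omega(q/\rho)=\Omega(dT/k^2)$. ∎

## 7. Conclusion

The $\sqrt R$ rate for safe lifelong policy search cannot be improved at the comparator's own width. One spare column gives logarithmic regret, $2k-1$ columns give the optimal order of the coefficient of $\log R$, and $2k$ columns give the optimal regret already at polynomial horizons. These results concern the likelihood loss under adversarial trajectories. Our upper bounds use randomization and exponential time, and we do not know whether efficient learners can match them.

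## Appendix A. Analysis of the Learning Method

**Proof of Lemma 1.** Column $t$ of each blend will be $\lambda_tWe_t+(1-\lambda_t)W'e_t$ with $\lambda_t\in[0,1]$, so it is safe. By (1), it suffices to ensure that $\mathbb E\lambda_t=\frac12$ and $\mathbb E\lambda_t(1-\lambda_t)\ge\kappa$.

For (a), play the midpoint. For (b), pick $W$ or $W'$ by a fair coin, and replace $m-k$ uniformly chosen columns by their midpoints.

For (c), assign to each $W$ a vector $w=W^{\mathsf T}g$ in its row space such that
$$\|We_t\|/(4T)\le|w_t|\le4T\|We_t\|\quad\text{for all }t.$$
A standard Gaussian $g$ works with positive probability, by a union bound. Call column $t$ *small* if its norm is at most $1/R$. The type of $W$ records, for each $t$, the sign of $w_t$ in $\{-,0,+\}$, whether the column is small, and, if it is not, the integer $\lfloor T\log|w_t|\rfloor$. There are $O(T\log R)$ possibilities per column.

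Let $W,W'$ have the same type. Set $\beta_t=w_t'/(w_t+w_t')$, or $\beta_t=\frac12$ if both entries vanish, and let $Z=\operatorname{diag}(\beta)$. The row spaces of $WZ$ and $W'(I-Z)$ both contain $Zw=(I-Z)w'$, which is nonzero unless $W=W'=0$. Hence $WZ+W'(I-Z)$ has rank at most $2k-1$. If column $t$ is not small, then $|\log(w_t/w_t')|\le1/T$, and so $|\beta_t-\frac12|\le1/(4T)$.

With probability $\frac12$, play $WZ+W'(I-Z)$. Otherwise, pick $W$ or $W'$ by a fair coin and pick a uniform $t$. If column $t$ is not small, replace it by the combination with weight $\frac12-T(\beta_t-\frac12)\in[\frac14,\frac34]$. The result has rank at most $k+1\le2k-1$.

On a column that is not small, the two moves have mean weights $\beta_t$ and $1-\beta_t$. Thus $\mathbb E\lambda_t=\frac12$, and $\mathbb E\lambda_t(1-\lambda_t)\ge\frac12\cdot\frac3{16}>\frac1{12}$. On a small column, every convex combination lies within $1/R$ of the midpoint, which costs at most $4/R$. ∎

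**Proof of Lemma 2.** Fix a round. Let $\mu_c$ and $\mu$ be the means of $l$ under $P_c$ and $P$. Let $D_c$ and $D_P$ be the means of $D$ over independent pairs from these distributions. By (2), $\operatorname{Var}_{P_c}l\le8D_c$ and $\operatorname{Var}_Pl\le8D_P$.

By (3), $\mathbb E_QM_c\ge\mu-8\eta\,\mathbb E_QD_c$ and $(M_c-\mu_c)^2\le\operatorname{Var}_{P_c}l$. Consequently,
$$\operatorname{Var}_QM_c\le2\,\mathbb E_Q\big[(\mu_c-\mu)^2+\operatorname{Var}_{P_c}l\big]=2\operatorname{Var}_Pl\le16D_P.$$
Applying (3) again, the outer mix loss is at least
$$\mu-\tfrac\kappa2\,\mathbb E_QD_c-\tfrac{\kappa'}2D_P.$$
By the definition of a blend, the learner's expected loss exceeds this by at most $4/R$. Now sum over rounds and telescope at both levels. Every comparator has an expert whose total loss is within $4$ of its own, which gives the bound. ∎

## Appendix B. Proofs of the Lower-Bound Lemmas

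**Proof of Lemma 3.** Choose $a_i,b_i,c_i\in\mathbb R^k$ for $i\le4k+1$, of norm at most $1/4$, with all coordinates algebraically independent over $\mathbb Q$. With $x,x',x''$ ranging over $\mathbb R$, the affine subspaces are
$$\mathcal A_i=\{(a_i,\ xa_i,\ x'a_i)\},\qquad\mathcal B_i=\{(b_i+xc_i,\ xb_i+x'c_i,\ x'b_i+x''c_i)\}.$$
Taking $s=a_i$ and $s=b_i+zc_i$ proves (i).

For (ii), we use the following genericity fact. A nonzero polynomial in $p$ variables, whose coefficients lie in a field generated by $h$ real numbers, vanishes at no more than $h$ points with jointly algebraically independent coordinates. Otherwise the coordinates of $h+1$ points would have transcendence degree at most $h+(h+1)(p-1)<(h+1)p$.

Let $U$ have dimension at most $2k-2$ and meet all the sets.

*Claim 1.* There are $z,z'$ with $U\supseteq\{(s,zs,z's):s\in\mathbb R^k\}$.

Choose points $(a_i,x_ia_i,x_i'a_i)\in U$. Their first $2k$ coordinates span a space of codimension at least two in $\mathbb R^{2k}$. So there are two independent pairs of linear forms $(f_1,g_1)$ and $(f_2,g_2)$ with
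$$f_j(a_i)+x_ig_j(a_i)=0\quad\text{for all }i\text{ and }j=1,2.$$
The forms $g_1,g_2$ are independent, because the $a_i$ span $\mathbb R^k$.

The polynomial $f_1g_2-f_2g_1$ depends on $4k$ numbers and vanishes at all $4k+1$ points $a_i$. By genericity, it is zero. Hence $g_1$ divides $f_1$, say $f_1=-zg_1$. Now $(x_i-z)g_1(a_i)=0$, so $x_i=z$ for all but $k-1$ indices. Likewise, for some $z'$, we have $x_i'=z'$ for all but $k-1$ indices. At least $k$ indices satisfy both equalities, and their $a_i$ span $\mathbb R^k$. This proves the claim.

*Claim 2.* $z'=z^2$.

Write vectors as $(y_0,y_1,y_2)$. By Claim 1, the images of $U$ under $y_1-zy_0$ and under $y_2-z'y_0$ each have dimension at most $k-2$. Each image is therefore annihilated by two independent forms $f,g$. If it contains a nonzero vector of $\operatorname{span}(b_i,c_i)$, then
$$f(b_i)g(c_i)-f(c_i)g(b_i)=0.$$
By genericity, this happens for at most $2k$ indices per image.

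Both maps send $\mathcal B_i$ into $\operatorname{span}(b_i,c_i)$. So for some $i$, both vanish on a point of $U\cap\mathcal B_i$. Comparing coefficients of $b_i$ and $c_i$, the first map gives $x=z$ and $x'=z^2$. The second gives $x'=z'$. ∎

**Proof of Lemma 4.** Choose distinct $z_\theta\in[0,1]$, and define
$$L_\theta s=(s,\ z_\theta s,\ z_\theta^2s,\ B_\theta s),$$
so that $\|L_\theta\|\le2$. Give test task $t$ the safe set $\operatorname{conv}\{L_\theta s_{\theta,t}\}_\theta$. For each $\Lambda_i$, one further task allows the vectors of the unit ball whose first $3k$ coordinates lie in $\Lambda_i$. All other tasks allow the whole unit ball. By Lemma 3(i), the columns $L_\theta s_{\theta,t}$ extend to a safe matrix $W_\theta$ with basis $L_\theta$. This proves (i).

Let $W\in\mathcal K_{k+r}$, and let $U$ be the projection of its column space onto the first $3k$ coordinates. By Lemma 3(ii), $U$ contains some $E_z$. The map $\psi=y_2-2zy_1+z^2y_0$ vanishes on $E_z$, so $\dim\psi(U)\le r$.

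Test column $t$ is a convex combination $\sum_\theta\mu_\theta L_\theta s_{\theta,t}$, and its image under $\psi$ is
$$\sum_\theta\mu_\theta(z_\theta-z)^2s_{\theta,t}.$$
Unless $\mu$ is concentrated on a $\theta$ with $z_\theta=z$, this image is a positive multiple of a point of $\mathcal G_t$. In that case $\psi(U)$ meets $\mathcal G_t$, which happens for at most $b$ tasks. Every other test column agrees with $W_\theta$ for the unique $\theta$ with $z_\theta=z$. ∎

**Proof of Lemma 5.** In this proof, $\langle x,y\rangle=\frac1N\sum_ix_iy_i$, and $\|\cdot\|$ is the corresponding norm. Let $J=\lfloor N/100\rfloor$, so that $100^{-J}\le1/N\le\rho$. For a subspace $F$ of dimension at most $J$, let $\mathcal V(F)$ be a maximal $\frac1{24}$-separated subset of
$$\{v\perp F:\ \|v\|_\infty\le1,\ \|v\|^2=\tfrac12\}.$$

*Claim 1.* For uniform $\sigma\in\{\pm1\}^N$, we have $\mathbb E\max_{v\in\mathcal V(F)}\langle\sigma,v\rangle\ge\frac1{24}$.

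By linear programming duality,
$$\max\{\langle\sigma,v\rangle:v\perp F,\ \|v\|_\infty\le1\}=\min_{f\in F}\frac1N\sum_i|\sigma_i-f_i|.$$
The sign patterns of vectors in $F$, with zero counted as positive, have VC dimension at most $J$. By the Sauer–Shelah lemma, there are at most $(eN/J)^J\le e^{0.06N}$ of them. By Hoeffding's inequality, $\sigma$ is within Hamming distance $N/4$ of a given pattern with probability at most $e^{-N/8}$. So the displayed value is at least $\frac14$ with probability at least $\frac12$, and it is always nonnegative.

The maximum is attained at a vertex, which has at least $N-J$ coordinates equal to $\pm1$. Shrinking this vertex to squared norm $\frac12$ leaves an expected value of at least $1/(8\sqrt2)>\frac1{12}$. Moving to the nearest point of $\mathcal V(F)$ loses at most $\frac1{24}$. This proves the claim.

*The comparators.* Let $\Delta_h=100^{-h-4}\delta$. The set $\mathcal E$ consists of all sums $\theta=\sum_{h=1}^H\Delta_hv_h$ with $v_h\in\mathcal V(F_h)$, where $F_h$ is the span of the $v_a$ with $h-J\le a<h$. Put
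$$\tau_h=\sum_{a\ge h}\Delta_av_a,\qquad\omega_h=\frac12\sum_{a\ge h}\Delta_a^2\le\Delta_h^2.$$
Terms at most $J$ steps apart are orthogonal, so
$$\big|\|\tau_h\|^2-\omega_h\big|\le100^{-J}\Delta_h^2\le\rho\Delta_h^2,\qquad\|\tau_h\|_\infty^2\le2\Delta_h^2.\tag{5}$$

*Claim 2.* Let $c=\sum_{a<h}\Delta_av_a$ be an initial part of such a sum, fixed before the round. Then the prediction $\hat u$ of a $\rho$-tied forecaster satisfies
$$\mathbb E(\hat u-c_i)^2\ge\omega_h-10^5\rho\Delta_h^2.$$

We may assume $\rho\le10^{-5}$, since otherwise the right side is negative. If the forecaster names $\theta'$, the left side is at least
$$\|\theta'-c\|^2-\rho\|\theta'-c\|_\infty^2.$$
If $\theta'$ extends $v_1,\dots,v_{h-1}$, then (5) bounds this below by $\omega_h-3\rho\Delta_h^2$. Otherwise, let $a<h$ be the first step at which it differs. Then $\|\theta'-c\|\ge(\frac1{24}-\frac2{99})\Delta_a\ge\Delta_a/50$ and $\|\theta'-c\|_\infty^2\le5\Delta_a^2$. The expression is then at least $10^{-4}\Delta_a^2\ge\omega_h$. This proves the claim.

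*The adversary.* Stage $h$ lasts $N\nu_h$ rounds, where $\nu_h=\lceil(100^h/(\rho\delta))^2\rceil$. The $H$ stages fit within the stated horizon. In stage $h$, the outcome is $c_i+\xi$, where $c=\sum_{a<h}\Delta_av_a$ and $\xi$ is independent and uniform in $\{\pm\frac14\}$.

Let $n_i$ count the occurrences of index $i$ in the stage. Let $G_i$ be the sum of their noise terms, and let $\sigma_i$ be its sign, with ties broken by fair coins. At the end of the stage, choose $v_h\in\mathcal V(F_h)$ to maximize $\langle\sigma,v_h\rangle$.

By symmetry, the sign vectors of all stages are independent and uniform, and they are independent of all counts $n_i$ and magnitudes $|G_i|$. The final comparator $\theta$ depends only on the signs.

*The regret.* Measure losses in stage $h$ relative to the prediction $c_i$. The comparator's relative loss is $\sum_i(n_i\tau_{h,i}^2-2|G_i|\sigma_i\tau_{h,i})$. By Claim 1, $\mathbb E\langle\sigma,\tau_h\rangle\ge(\frac1{24}-\frac1{99})\Delta_h$. By independence, (4) and (5), the comparator's expected relative loss is at most
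$$N\nu_h(\omega_h+\rho\Delta_h^2)-N\Delta_h\sqrt{\nu_h}/200.$$
The noise is independent of the forecaster's prediction. So by Claim 2, the forecaster's expected relative loss is at least $N\nu_h(\omega_h-10^5\rho\Delta_h^2)$.

Put $x=\rho\Delta_h\sqrt{\nu_h}$, which lies in $[10^{-8},\sqrt2\cdot10^{-8}]$. The stage contributes regret at least
$$\frac N\rho\Big(\frac x{200}-2\cdot10^5x^2\Big)\ge10^{-11}\frac N\rho.$$
Summing over the stages completes the proof. ∎

**Proof of Lemma 6.** Let $G_a$ be the sum of the actions in probes of index $a$, and let $\sigma_a$ be its sign. By (4), the expected total loss of $W_\sigma$ is
$$\epsilon n(\tfrac1{16}+\delta^2)-2\delta\sum_a\mathbb E|G_a|\le\epsilon n(\tfrac1{16}+\delta^2)-\delta\sqrt{q\epsilon n}/4.$$
The regret is therefore at least $\delta\sqrt{q\epsilon n}/4-\rho\delta^2\epsilon n$. By the upper bound on $\epsilon n$, the second term is at most half of the first. ∎
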